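\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Req}{\mathcal{R}_{eq}}
\newcommand{\Rin}{\mathcal{R}_{in}}
\newcommand{\Rbn}{\mathcal{R}_{bn}}

\title{Sharp PINN error estimates in $L^p$ beyond submonotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We generalize the error estimate of Gao and Zakharian for physics-informed neural networks, and find its sharp form in $L^p$ for nonlinear equations of any odd order $n\ge3$ on an interval, including the KdV and Kawahara equations. Small residuals control the error linearly, up to a factor that depends on the frequency $\Gamma$ of the boundary residual. The factor is $(\log\Gamma)^{1/2-1/p}$ for $2\le p\le4$ and $\Gamma^{(1/2-2/p)/n}$ for $4<p\le2n$, and both are optimal. For KdV, a Besicovitch set gives networks whose residuals tend to zero uniformly while the error diverges in every $L^p$, $p>2$.
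\end{abstract}

\section{Introduction}
A physics-informed neural network (PINN) \cite{rpk} is trained by minimizing the residuals $\Req$, $\Rin$, $\Rbn$ of a differential equation, its initial condition and its boundary conditions. The error cannot be observed during training, so it has to be bounded through these residuals. S.~Mishra and R.~Molinaro obtained such bounds by energy arguments \cite{mm}; see \cite{drm} for a survey.

In \cite{gz}, J.~Gao and Y.~Zakharian carried the energy argument over to $\R$-smooth Banach spaces $X$, with $L^p$ as the principal example. Their main result, Theorem 1, concerns an equation $dw/dt=A(t)(w)$ in which $-A(t)$ is $(p,\psi)$-submonotone. It bounds the total error $\mathcal{E}=\|w_\theta-w\|^q_{L^q(0,T;X)}$ of a network $w_\theta$ by
\begin{equation}\label{gz}
\mathcal{E}\le C\Big(\|\Req\|^p_{L^p(0,T;X)}+\|\Rin\|^p+p\|\gamma\|_{C[0,T]}\|\rho(\Rbn)\|_{L^1(0,T)}\Big)^{q/p}e^{q\|\Lambda\|_{L^1(0,T)}}.
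\end{equation}
Both $\gamma$ and $\Lambda$ may depend on the network. The nonlinear application of \eqref{gz} in \cite{gz} is the Korteweg--de Vries (KdV) equation in $L^p$, with $p=2$ or $p>3$. There the boundary term contains $\|\Rbn\|_{L^p}^{p-1}$ times a bound for $\partial_x^2w_\theta$. One power of the residual is lost, and small residuals alone do not give a small error. There is also a structural obstacle: differential operators of order greater than two are not dissipative in $L^p$, $p\ne2$ \cite{lm}. This leaves a gap in the KdV application for $p>3$ (Remark \ref{gap}).

The $L^2$ estimates for the KdV--Kawahara equation in \cite{bkmm} lose the same power and involve norms of the network. In \cite{zmm}, the constants are independent of the network, but the equations are linear and the spaces are Hilbert. The semigroup bounds of \cite{hu} are also for linear problems. The estimates of \cite{fmv} for generalized KdV equations are set on the whole line and assume bounds on the network. The boundary value theory of KdV in \cite{bsz,csz} works in $L^2$-based Sobolev spaces. We know of no earlier work that determines how the $L^p$ error depends on the boundary residual for these equations.

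We address three questions.
\begin{enumerate}
\item Can the hypothesis behind \eqref{gz} be weakened so that it yields constants independent of the network?
\item What replaces \eqref{gz} in $L^p$ for operators that are not dissipative there?
\item How much dependence on the network is unavoidable?
\end{enumerate}

For the first question, subsection \ref{charts} defines submonotonicity after a nonlinear change of the unknown. Theorem \ref{abstract} in subsection \ref{par} is the resulting estimate, and it contains \cite[Theorem 1]{gz}.

Our main result, Theorem \ref{main} in subsection \ref{odd}, answers the second question for
\[
\partial_tu=Pu+6u\,\partial_xu,\qquad 0<x<1,
\]
where $P$ has constant real coefficients and odd order $n\ge3$. For $\Gamma\ge2$, put
\begin{equation}\label{omega}
\omega_p(\Gamma)=\begin{cases}(\log\Gamma)^{\frac12-\frac1p},&2\le p\le4,\\ \Gamma^{\frac1n\left(\frac12-\frac2p\right)},&p>4.\end{cases}
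\end{equation}
If $2\le p\le2n$, $\|\Rbn\|_{L^p}\le\delta$ and $\|\partial_t\Rbn\|_{L^p}\le\Gamma\delta$, then
\[
\|u_\theta-u\|_{L^p}\le C\big(\|\Req\|_{L^2}+\|\Rin\|_{L^2}+\omega_p(\Gamma)\,\delta\big)
\]
whenever the right-hand side is small. Neither $C$ nor the smallness threshold depends on the network. For $n=3$ and $2<p<3$ we prove a weaker form, with the boundary residual measured in $L^3$ (Remark \ref{between}).

Section \ref{lower} answers the third question: the factor $\omega_p$ is optimal, including the power of the logarithm. Hence, among the exponents $p\ge2$, a linear estimate independent of the network exists exactly for $p=2$.

\section{Preliminary}
Let $I=(0,T)$, $\Omega=(0,1)$, $Q=I\times\Omega$ and $Q_t=(0,t)\times\Omega$. We write $\|\cdot\|_p$ for the $L^p$ norm over the domain of a function, and $D=-i\partial_t$. The letters $C,c$ denote positive constants that may change from line to line.

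\subsection{Operators of odd order}
Let $n=2k+1\ge3$ and $P=\sum_{j=0}^na_j\partial_x^j$, with $a_j\in\R$ and $a_n=(-1)^k$. For $y\in H^n(\Omega)$, put
\begin{equation}\label{AB}
A(y)=Py+6yy',\qquad By=\big(y(1),\dots,y^{(k)}(1),\,y(0),\dots,y^{(k-1)}(0)\big).
\end{equation}
The interval and the values $a_n$ and $6$ are normalizations, obtained by scaling and reflection. The KdV problem of \cite{gz} has $P=-\partial_x^3$, and the Kawahara equation has $P=\partial_x^5-\partial_x^3$. We number the components of $B$ by $\iota=0,\dots,n-1$ and denote their orders by $d_\iota$.

Fix a smooth odd real function $\xi$ with $\xi(\tau)=\tau^{1/n}$ for $\tau\ge1$. A \emph{Mikhlin symbol} is a function $\mathsf m(x,\tau)$ with $|\mathsf m|+|\tau\partial_\tau\mathsf m|\le C$ uniformly in $x\in[0,1]$. By the Mikhlin theorem, the operators $\mathsf m(x,D)$ are then uniformly bounded in $L^p(\R)$, $1<p<\infty$. We solve the linear problem by the Laplace transform, as is done for KdV in \cite{bsz}.

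\begin{lemma}\label{resolvent}
There is $\lambda_*\ge1$ such that, for $\operatorname{Re}\lambda\ge\lambda_*$, $f\in L^2(\Omega)$ and $b\in\mathbb C^n$, the problem $(\lambda-P)y=f$, $By=b$ has a unique solution
\[
y=R(\lambda)f+\sum_\iota\mathsf K_\iota(\lambda,\cdot)b_\iota .
\]
It is holomorphic in $\lambda$, and the following properties hold.
\begin{enumerate}
\item $|\partial_x^j\mathsf K_\iota(\lambda,x)|\le C_j|\lambda|^{(j-d_\iota)/n}$ for $j\ge0$.
\item $R(\lambda)g'=\int_0^1\mathsf G(\lambda,\cdot,x')g(x')\,dx'$ for $g\in H^1(\Omega)$, where $|\mathsf G|\le C|\lambda|^{-\alpha}$ and $\alpha=1-2/n$.
\item For fixed $\lambda_0\ge\lambda_*$, there are Mikhlin symbols $\mathsf m_\iota$, $\tilde{\mathsf m}_\iota$ with
\[
\mathsf K_\iota(\lambda_0+i\tau,x)=\mathsf m_\iota(x,\tau)e^{-i(1-x)\xi(\tau)}+\tilde{\mathsf m}_\iota(x,\tau).
\]
\item There is a smooth function $\kappa$ without zeros such that, uniformly for $\frac14\le x\le\frac34$,
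\[
\mathsf K_0(\lambda_0+i\tau,x)=\big(\kappa(x)+O(\tau^{-1/n})\big)e^{-i(1-x)\xi(\tau)},\qquad\tau\to+\infty.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varrho=\lambda^{1/n}$, $|\arg\varrho|<\frac\pi{2n}$, and $P(\mu)=\sum a_j\mu^j$. By the implicit function theorem, for large $|\lambda|$ the roots of $P(\mu)=\lambda$ are
\[
\mu_l=\zeta_l\varrho+c_l(1/\varrho),\qquad\zeta_l=e^{i\pi(k-2l)/n},\qquad0\le l<n,
\]
with $c_l$ holomorphic near $0$. Thus $\operatorname{Re}\mu_l\ge-C$ for $l\le k$, and $\operatorname{Re}\mu_l\le-c|\varrho|$ for $l>k$. Put $E_l=e^{\mu_l(x-1)}$ in the first case and $E_l=e^{\mu_lx}$ in the second. These functions are uniformly bounded on $\Omega$, and
\[
\mathsf B:=\big(\varrho^{-d_\iota}(BE_l)_\iota\big)_{\iota,l}=\begin{pmatrix}V_1&O(e^{-c|\varrho|})\\O(1)&V_0\end{pmatrix}.
\]
Here $V_1$, $V_0$ are Vandermonde matrices whose nodes $\mu_l/\varrho$ tend to the distinct numbers $\zeta_l$. So $\mathsf B^{-1}$ is uniformly bounded if $\lambda_*$ is large. This gives uniqueness and property 1, with $\mathsf K_\iota=\varrho^{-d_\iota}\sum_lE_l(\mathsf B^{-1})_{l\iota}$.

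A fundamental solution of $\lambda-P$ is
\[
F(x)=\sum_{l\le k}\frac{e^{\mu_lx}}{P'(\mu_l)}\quad(x<0),\qquad F(x)=-\sum_{l>k}\frac{e^{\mu_lx}}{P'(\mu_l)}\quad(x>0).
\]
It belongs to $C^{n-2}$, and $|F^{(j)}(x)|\le C_j|\varrho|^{j+1-n}$ for $0<|x|\le1$. The kernel of $R(\lambda)$ is
\[
F(x-x')-\sum_\iota\mathsf K_\iota(\lambda,x)\big(BF(\cdot-x')\big)_\iota .
\]
It is Lipschitz in $x'\in[0,1]$ because $d_\iota\le n-2$. For $x'=0,1$ it solves the homogeneous problem in $x$, and hence vanishes. Its $x'$-derivative is $O(|\varrho|^{2-n})$, so integration by parts gives property 2.

For properties 3 and 4, smoothness and complex conjugation reduce us to large positive $\tau$. Then $\mu_0-i\xi=c_0(0)+O(\tau^{-1/n})$ is a Mikhlin symbol. For $l\ne0$ we have $|\operatorname{Re}\mu_l|\ge c\xi$ and $|\tau\partial_\tau\mu_l|\le C\xi$. Therefore
\[
e^{i(1-x)\xi}E_0,\qquad E_l\quad(l\ne0),\qquad e^{-ix\xi}E_l\quad(l>k)
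\]
are Mikhlin symbols. Up to terms that are $O(e^{-c\xi})$ together with their derivatives, the lower left block of $\mathsf B$ is $e^{-i\xi}V$, and
\[
\mathsf B^{-1}=\begin{pmatrix}V_1^{-1}&0\\-e^{-i\xi}V_0^{-1}VV_1^{-1}&V_0^{-1}\end{pmatrix},
\]
where the entries of $V$, $V_0^{-1}$, $V_1^{-1}$ are Mikhlin symbols. Since $e^{-i\xi}E_l=e^{-i(1-x)\xi}\cdot e^{-ix\xi}E_l$, property 3 follows. On $[\frac14,\frac34]$, every $E_l$ with $l\ne0$ is exponentially small. Lagrange interpolation gives $(V_1^{-1})_{00}=\prod_{l=1}^k\frac{\zeta_l}{\zeta_l-\zeta_0}+O(\tau^{-1/n})$, which proves property 4.
\end{proof}

Extend functions $h:I\to\mathbb C^n$ and $g:Q\to\mathbb C$ by zero in time, and let $\tilde h$, $\tilde g$ be their Laplace transforms. Define $\mathcal Kh$ and $\mathcal Gg$ as the functions with transforms $\sum_\iota\mathsf K_\iota\tilde h_\iota$ and $\int_0^1\mathsf G\tilde g\,dx'$. After conjugation by $e^{\lambda_0t}$, these operators act in $t$ as Fourier multipliers. By the Paley--Wiener theorem they are causal: their values on $Q_t$ depend only on the data before time $t$.

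\begin{lemma}\label{interior}
The operator $P$ on $\operatorname{Ker}B$ generates a strongly continuous semigroup in $L^2(\Omega)$. The mild solution of $\partial_ty=Py+f$, $By=0$, $y|_{t=0}=y_0$ satisfies
\begin{equation}\label{energy}
\|y\|_{L^{2n}(Q)}\le C(\|y_0\|_2+\|f\|_{L^2(Q)}).
\end{equation}
Let $1\le r\le2\le p<\infty$ and $\frac1r-\frac1p\le\alpha$, with strict inequality if $r=1$. Then, for $t\le T$,
\begin{equation}\label{duhamel}
\|\mathcal Gg\|_{L^p(Q_t)}\le C\|g\|_{L^r(Q_t)}.
\end{equation}
The norm of $\mathcal G$ in $L^2(Q_t;e^{-2\lambda_0t'}dt'dx)$ is at most $C\lambda_0^{-\alpha}$, with $C$ independent of $\lambda_0\ge\lambda_*$.
\end{lemma}
\begin{proof}
We use Kato's weight \cite{kato}. If $By=0$, integration by parts gives
\[
\int_0^1e^{\beta x}yPy\,dx\le-\Big(\frac{n\beta}2-|a_{2k}|\Big)\int_0^1e^{\beta x}(y^{(k)})^2dx+C_\beta\|y\|_{H^k}\|y\|_{H^{k-1}};
\]
the only boundary term is $-\frac12y^{(k)}(0)^2\le0$. For large $\beta$, the right-hand side is at most $-\|y\|_{H^k}^2+C\|y\|_2^2$. Lemma \ref{resolvent} and the Lumer--Phillips theorem give the semigroup. Gr\"onwall's lemma and density bound the mild solution in $L^\infty(I;L^2)\cap L^2(I;H^k)$. The Gagliardo--Nirenberg inequality $\|y\|_{2n}^{2n}\le C\|y\|_2^{4k}\|y\|_{H^k}^2$ then gives \eqref{energy}.

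For fixed $x,x'$, the multiplier $\mathsf G(\lambda_0+iD,x,x')$ maps $H^s(\R)$ to $H^{s+\alpha}(\R)$ for every $s$, with a uniform bound. By the Sobolev embedding and its dual, it maps $L^r(\R)$ to $L^p(\R)$. Its norm in $L^2(\R)$ is at most $C\lambda_0^{-\alpha}$. Integration in $x'$ and causality give the remaining claims.
\end{proof}

\subsection{The boundary operator in $L^p$}
We use H\"ormander's form \cite[Theorem 1.2]{hormander} of the Carleson--Sj\"olin theorem. Let $a\in C_c^\infty(\R^2\times\R)$, let $\varphi(z,t')$ be real and smooth, and suppose that $\det(\nabla_z\partial_{t'}\varphi,\nabla_z\partial_{t'}^2\varphi)\ne0$ on the support of $a$. Then $T_Rf(z)=\int e^{iR\varphi(z,t')}a(z,t')f(t')\,dt'$ satisfies
\[
\|T_Rf\|_q\le CR^{-2/q}\Big(\frac q{q-4}\Big)^{1/4}\|f\|_r,\qquad q>4,\quad\frac3q+\frac1r=1.
\]
Here $r<4$ and the supports are bounded. Taking $q=p$ or $q=4+1/\log R$, we obtain for $R\ge2$
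\begin{equation}\label{horm}
\|T_Rf\|_p\le CR^{-2/p}\|f\|_p\quad(p>4),\qquad\|T_Rf\|_4\le CR^{-1/2}(\log R)^{1/4}\|f\|_4 .
\end{equation}

Let $\Delta_j$, $j\ge0$, be the standard smooth Littlewood--Paley projections in $t$. For $j\ge1$ their symbols are supported in $2^{j-1}\le|\tau|\le2^{j+1}$. Put $S_J=\sum_{j\le J}\Delta_j$ and
\[
Uh(t,s)=\big(e^{-is\xi(D)}h\big)(t),\qquad(t,s)\in\R\times(0,1).
\]
The next lemma is a local smoothing estimate in which space and time have exchanged roles. For $p>4$, estimates of this kind are familiar from Schr\"odinger-type equations \cite{rs}. For $p=4$ we must sum the frequencies without increasing the power of the logarithm.

\begin{lemma}\label{osc}
For $2\le p<\infty$ and $J\ge1$, we have $\|US_Jh\|_p\le C\omega_p(2^J)\|h\|_p$.
\end{lemma}
\begin{proof}
The operator $U\Delta_0$ is bounded. Since the Hilbert transform is bounded, we may assume that $h$ has only positive frequencies. Fix $0\le\vartheta\in C_c^\infty(\frac14,4)$, equal to $1$ on $[\frac12,2]$. For $j\ge1$, put $h_j=\Delta_jh$ and $u_j=Uh_j$. Then $u_j=k_j(s,\cdot)*h_j$, where $k_j$ is the kernel of $\vartheta(2^{-j}D)e^{-isD^{1/n}}$.

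\emph{One frequency.} Let $W_s=\vartheta(D)e^{-isD^{1/n}}$. For $R\ge2$ and $1\le s\le2$, stationary phase shows that the kernel of $W_{Rs}$ at the point $Rt$ equals
\[
R^{-1/2}e^{iR\varphi_0(s,t)}a(s,t)+O\big(R^{-3/2}(1+|t|)^{-2}\big),\qquad\varphi_0=-c\,s^{\frac n{n-1}}t^{-\frac1{n-1}},
\]
where $a$ is smooth and has compact support in $t>0$. The functions $\partial_t\varphi_0$ and $\partial_t^2\varphi_0$ are monomials in $(s,t)$ with linearly independent exponent vectors. Hence $\varphi_0(s,t-t')$ satisfies the determinant condition with $z=(s,t)$. The main part of $W_{Rs}h(Rt)$ is
\[
R^{1/2}\int e^{iR\varphi_0(s,t-t')}a(s,t-t')h(Rt')\,dt'.
\]
Apply \eqref{horm} after a partition of unity in $t'$ at unit scale; the resulting supports have bounded overlap. Treat the remainder by Young's inequality. For $p\ge4$ this gives
\[
\int_R^{2R}\|W_sh\|_p^p\,ds\le CR\,\omega_p(R^n)^p\|h\|_p^p .
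\]
The operators $W_s$, $0\le s\le2$, are uniformly bounded. Summing over dyadic $R\le2^{j/n}$ and rescaling, we get
\begin{equation}\label{single}
\|u_j\|_p\le C\omega_p(2^j)\|h_j\|_p,\qquad p\ge4.
\end{equation}
For $p>4$, the lemma follows by summing a geometric series.

\emph{Two frequencies.} Let $b_j=\|h_j\|_4$, $\ell=2^{j/n-j}$ and $j+5\le l\le J$. On the product of the frequency supports of $k_j$ and $k_l$, the map $(\tau_1,\tau_2)\mapsto(\tau_1+\tau_2,\tau_1^{1/n}+\tau_2^{1/n})$ is injective, and its Jacobian has modulus at least $c\ell$. Plancherel's theorem in $(t,s)$ gives
\begin{equation}\label{bilinear}
\|(k_j*f)(k_l*g)\|_{L^2(\R^2)}^2\le C\ell^{-1}\|f\|_2^2\|g\|_2^2 .
\end{equation}
By nonstationary phase, for $0\le s\le1$ and a large constant $C_0$, the kernels $k_j$ and $k_l$ have $L^1$ norm $O(2^{-j})$ on $|t|\ge C_0\ell$. Divide $\R$ into intervals $E$ of length $\ell$, and let $E^*$ be the $C_0\ell$-neighbourhood of $E$. For $t\in E$, define $\tilde u_j=k_j*(1_{E^*}h_j)$ and $\tilde u_l=k_l*(1_{E^*}h_l)$. Then
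\[
\|u_j-\tilde u_j\|_4\le C2^{-j}b_j,\qquad\|u_l-\tilde u_l\|_4\le C2^{-j}b_l .
\]
By \eqref{bilinear} and H\"older's inequality,
\[
\|\tilde u_j\tilde u_l\|_2^2\le C\sum_E\|h_j\|^2_{L^4(E^*)}\|h_l\|^2_{L^4(E^*)}\le Cb_j^2b_l^2 .
\]
Together with \eqref{single}, these bounds give $\|u_ju_l\|_2^2\le C(1+4^{-j}J^{1/2})b_j^2b_l^2$.

\emph{Summation.} The Littlewood--Paley inequality gives $\sum b_j^4\le C\|h\|_4^4$, and hence $\sum_{j\le J}b_j^2\le CJ^{1/2}\|h\|_4^2$. Apply it also to $\sum u_j$ for each $s$, and use \eqref{single} for the pairs with $|j-l|<5$. We obtain
\[
\Big\|\sum_{j=1}^Ju_j\Big\|_4^4\le C\sum_{j,l\le J}\|u_ju_l\|_2^2\le CJ\sum_jb_j^4+C\sum_{j,l\le J}(1+4^{-j}J^{1/2})b_j^2b_l^2\le CJ\|h\|_4^4 .
\]
This is the case $p=4$. The case $p=2$ is Plancherel's theorem, and Riesz--Thorin interpolation covers $2<p<4$.
\end{proof}

\begin{statement}\label{boundary}
Let $2\le p\le2n$, $\Gamma\ge2$, $\|h\|_{L^p(I)}\le\delta$ and $\|h'\|_{L^p(I)}\le\Gamma\delta$. Then $\|\mathcal Kh\|_{L^p(Q)}\le C\omega_p(\Gamma)\delta$. For $p=2$, the assumption on $h'$ is not needed.
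\end{statement}
\begin{proof}
For $p=2$, use the boundedness of $\mathsf K_\iota$. In general, put $H=e^{-\lambda_0t}1_Ih$. By property 3 of Lemma \ref{resolvent}, it suffices to bound $\|UH\|_p$. We have
\[
\|H\|_\infty^p\le T^{-1}\|H\|_p^p+p\|H\|_p^{p-1}\|H'\|_{L^p(I)}\le C\Gamma\delta^p.
\]
Allowing for the jumps at $0$ and $T$, we get $\|H(\cdot+s)-H\|_p\le C\delta(\Gamma|s|)^{1/p}$ for all $s$. Thus $\|\Delta_jH\|_p\le C\delta(\Gamma2^{-j})^{1/p}$ for $j\ge1$. Choose $J$ with $2^{J-1}<\Gamma\le2^J$. Since $\Delta_j=S_{j+1}\Delta_j$, Lemma \ref{osc} gives
\[
\|UH\|_p\le C\delta\Big(\omega_p(2^J)+\sum_{j>J}\omega_p(2^j)2^{(J-j)/p}\Big)\le C\omega_p(\Gamma)\delta .
\]
The last step uses $\frac1n(\frac12-\frac2p)<\frac1p$.
\end{proof}

\subsection{Submonotone operators in a chart}\label{charts}
A Banach space $Z$ is $\R$-smooth if its norm is Gateaux differentiable over $\R$ away from $0$. For $p>1$, the real $p$-form of \cite{gz} is $\langle a,b\rangle_p=\frac1p\frac d{ds}\|b+sa\|_Z^p\big|_{s=0}$. It is $\R$-linear in $a$, and $|\langle a,b\rangle_p|\le\|a\|_Z\|b\|_Z^{p-1}$.

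\begin{definition}
Let $(X,\|\cdot\|)$ be a Banach space with a second norm $\|\cdot\|_-\le\|\cdot\|$, and let $\mathcal U=\{y\in X:\|y\|_-<d\}$, $0<d\le\infty$. A \emph{chart} is a Fr\'echet differentiable map $\Phi$ from $\mathcal U$ to an $\R$-smooth space $Z$ such that, for some $K\ge1$,
\[
\Phi(0)=0,\qquad\|\Phi'(y)\|_{X\to Z}\le K,\qquad\|y\|_-\le K\|\Phi(y)\|_Z .
\]
\end{definition}

\begin{definition}\label{sub}
Let $A:\mathcal D(A)\subset X\to X$ and $\mathcal M\subset\mathcal D(A)$. We call $-A$ \emph{$(p,\psi)$-submonotone on $\mathcal M$ in the chart $\Phi$, with gain $\nu\ge0$}, if there is $\Lambda(\chi,y)\ge0$ such that
\[
\big\langle\Phi'(\hat y)(A(\chi)-A(y)),\Phi(\hat y)\big\rangle_p+\nu\|\hat y\|^p\le\psi(\chi,y)+\Lambda(\chi,y)\|\Phi(\hat y)\|_Z^p
\]
whenever $\chi\in\mathcal D(A)$, $y\in\mathcal M$ and $\hat y=\chi-y\in\mathcal U$.
\end{definition}

This is a dissipation inequality in the sense of \cite{willems}. The definition in \cite{gz} is the case $Z=X$, $\Phi=\mathrm{Id}$, $\nu=0$.

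\begin{remark}\label{gap}
Example 9 of \cite{gz} asserts that $-\partial_x^3$ is dissipative in $L^p$, $p>3$, up to boundary terms. However, for $0\le y\in C_c^\infty(\Omega)$,
\[
\langle-y''',y\rangle_p=-\frac{(p-1)(p-2)}2\int_0^1y^{p-3}(y')^3dx .
\]
This is arbitrarily large and positive for a bump of height $1$ with a steep right flank. So \eqref{gz} applies to KdV in these spaces only with a $\Lambda$ that depends on derivatives of the network.
\end{remark}

We now construct a chart for \eqref{AB} with $n=3$ and $p=2$, a case that \eqref{duhamel} does not reach. It inverts the Miura map \cite{miura}, which was used at the same regularity on the whole line in \cite{kpst,bk}. We first need an inner product that produces no term $v''(0)$.

\begin{lemma}\label{hardy}
Let $n=3$. There is an equivalent inner product $(\cdot,\cdot)_*$ on $L^2(\Omega)$ such that, for $v\in C^3[0,1]$,
\[
(Pv,v)_*\le-\|v\|_{H^1}^2+C\mathcal T(v),\qquad\mathcal T(v)=\|v\|_\infty^2+v'(0)^2+v'(1)^2+\|v\|_\infty|v''(1)|.
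\]
\end{lemma}
\begin{proof}
Put $Hv(x)=\int_0^1s^2v(sx)\,ds$, $Gv=v-3Hv$ and $\phi=e^{\beta x}-1$, where $\beta\ge1$. Define
\[
(v,w)_*=\int_0^1(\phi\,vw+Gv\,Gw)\,dx .
\]
By density, we may take $v$ smooth. Let $r=(Hv)'$, so that $Gv=xr$. Minkowski's inequality gives $\|Hv\|_2\le\|v\|_2$ and $\|r\|_2\le\|v'\|_2$. The identity $\|Hv\|_2^2=Hv(1)^2-2\int Hv\,Gv$ gives $\|Hv\|_2\le|Hv(1)|+2\|Gv\|_2$. Since $|Hv(1)|\le\|\phi^{1/2}v\|_2$, the inner product is equivalent to the usual one.

Put $\sigma=(Hv-Hv(0))/x$. Then
\[
r=\sigma+x\sigma',\qquad v'=xr'+4r,\qquad v''=xr''+5r',\qquad r(0)=\sigma(0)=v'(0)/4 .
\]
From $x^3H(v''')=x^2v''-2xv'+2v-2v(0)$ we get $xG(v''')=x^2r'''+3xr''-9r'+18\sigma'$. Hence
\[
Gv\,G(v''')=\Big(x^2rr''-\tfrac12x^2(r')^2+xrr'-5r^2+9\sigma^2\Big)'+18x(\sigma')^2 .
\]
As $|r(1)|\le2\|v\|_\infty$, it follows that $-\int Gv\,G(v''')\le C\mathcal T(v)$. Next, $xH(v'')=v'-2\int_0^1sv'(sx)\,ds$, so
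\[
\int Gv\,G(v'')=r(1)v'(1)-\int(v'-3r)v'-3\int r\,xH(v'')
\]
has modulus at most $C(\|v'\|_2^2+\mathcal T(v))$. Therefore $\int Gv\,G(Pv)\le C_1(\|v'\|_2^2+\mathcal T(v))$, with $C_1$ independent of $\beta$. Finally, since $\phi(0)=0$, integration by parts gives
\[
\int\phi\,vPv\le-\int\big(\tfrac32\phi'+a_2\phi\big)(v')^2+\|v'\|_2^2+C_\beta\mathcal T(v).
\]
It remains to choose $\beta$ with $\frac32\beta-|a_2|\ge C_1+2$.
\end{proof}

\begin{statement}\label{miurachart}
Let $n=3$ and $X=L^2(\Omega)$. For $A$ in \eqref{AB}, the operator $-A$ is $(2,\psi)$-submonotone on $H^3(\Omega)$ in a chart, with gain $\nu>0$ and
\[
\psi(\chi,y)=C|B\chi-By|^2,\qquad\Lambda(\chi,y)=C(1+\|y\|_\infty^2).
\]
\end{statement}
\begin{proof}
Fix $0\le\eta\in C_c^\infty(\Omega)$ with $\int\eta=1$. Let $\mathcal Jf$ be the primitive of $f$ with $\int\eta\,\mathcal Jf=0$. Then $\|\mathcal Jf\|_2\le\|f\|_1$ and $\|\mathcal J(f')\|_2\le C\|f\|_2$. Put $\|f\|_-=\|\mathcal Jf\|_2$, and let $Z$ be $L^2(\Omega)$ with the inner product of Lemma \ref{hardy}.

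If $\|\hat y\|_-<d\le\frac18$, then $v\mapsto\mathcal J\hat y-\mathcal J(v^2)$ is a contraction of the ball $\|v\|_2\le\frac14$. Its fixed point $v=\Phi(\hat y)$ satisfies
\[
v'+v^2=\hat y,\qquad\tfrac34\|v\|_2\le\|\hat y\|_-\le\tfrac54\|v\|_2 .
\]
By the implicit function theorem, $\Phi'(\hat y)=L_v^{-1}\mathcal J$, where $L_vw=w+2\mathcal J(vw)$ and $\|L_v^{-1}\|_{L^2\to L^2}\le2$. Thus $\Phi$ is a chart. We will use $\|v\|_\infty^2\le C\|v\|_2\|v\|_{H^1}$ and $\|\hat y\|_2\le C\|v\|_{H^1}$.

Let $\hat y=\chi-y\in H^3$, so that $v\in H^4$, and put $F=Pv+6v^2v'$. Miura's identity, with the lower-order terms included, reads
\[
A(\chi)-A(y)=(\partial_x+2v)F+2a_2(v')^2-a_0v^2+6(y\hat y)'.
\]
Moreover, $\mathcal J(\partial_x+2v)F=L_vF-\int\eta F$ and $|\int\eta Pv|\le C\|v\|_2$. Hence
\[
\Phi'(\hat y)(A(\chi)-A(y))=Pv+\mathcal N,\qquad\|\mathcal N\|_2\le C\|v\|_{H^1}^2+C(1+\|y\|_\infty)\|v\|_{H^1}.
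\]
The relations $v'=\hat y-v^2$ and $v''=\hat y'-2vv'$ give $\mathcal T(v)\le C(|B\hat y|^2+\|v\|_\infty^2+\|v\|_\infty^4)$. By Lemma \ref{hardy},
\[
(Pv+\mathcal N,v)_*\le-(1-Cd)\|v\|_{H^1}^2+C|B\hat y|^2+C(1+\|y\|_\infty)\|v\|_2\|v\|_{H^1}.
\]
Choose $d$ with $Cd\le\frac12$ and apply Young's inequality.
\end{proof}

\section{PINN's error estimation}
\subsection{Parabolic-type equation}\label{par}
In a Banach space $X$, we consider the problem of \cite[Theorem 1]{gz},
\begin{equation}\label{problem}
\frac{dw}{dt}=A(t)(w),\qquad w|_{t=0}=w_0,\qquad B(t)(w)=0 .
\end{equation}
The solution $w$ and the network $w_\theta$ belong to $C(\overline I;X)\cap C^1(I;X)$ and take values in $\mathcal D(A(t))$. We put $\hat w=w_\theta-w$ and
\[
\Req=\frac{dw_\theta}{dt}-A(t)(w_\theta),\qquad\Rin=w_\theta|_{t=0}-w_0,\qquad\Rbn=B(t)(w_\theta).
\]

\begin{theorem}\label{abstract}
Suppose that $-A(t)$ is $(p,\psi(t))$-submonotone on a set containing $w(t)$, with a chart $\Phi$ and a gain $\nu$ independent of $t$. Suppose that $\psi$ and $\Lambda$, evaluated at $(t,w_\theta(t),w(t))$, belong to $L^1(I)$. Put
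\[
\mathcal C=e^{\|\Lambda\|_{L^1(I)}}\Big[\big(K^p\|\Rin\|^p+p\|\psi\|_{L^1(I)}\big)^{1/p}+K\|\Req\|_{L^1(I;X)}\Big].
\]
If $K\mathcal C<d$, then, for all $t\in\overline I$, we have $\hat w(t)\in\mathcal U$ and
\begin{equation}\label{abs}
\|\Phi(\hat w(t))\|_Z^p+p\nu\int_0^t\|\hat w\|^p\,dt'\le\mathcal C^p .
\end{equation}
\end{theorem}
\begin{proof}
Since $\|\Rin\|_-\le\mathcal C<d$, there is a maximal initial interval on which $\hat w\in\mathcal U$. On it, denote the left-hand side of \eqref{abs} by $H^p$. This function is continuous, and locally Lipschitz in $I$. The chain rule and Definition \ref{sub} give
\[
\tfrac1p(H^p)'\le|\psi|+\Lambda H^p+K\|\Req\|H^{p-1}.
\]
For $\epsilon>0$, define $G>0$ by
\[
G^p=\epsilon+K^p\|\Rin\|^p+p\|\psi\|_{L^1(I)}+p\int_0^t\big(\Lambda H^p+K\|\Req\|H^{p-1}\big)dt'.
\]
Then $H\le G$ and $G'\le\Lambda G+K\|\Req\|$. Gr\"onwall's lemma and $\epsilon\to0$ give $H\le\mathcal C$. Thus $\|\hat w\|_-\le K\mathcal C<d$, and by continuity the interval is all of $\overline I$.
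\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 1]{gz}, take $\Phi=\mathrm{Id}$, $K=1$, $d=\infty$, $\nu=0$, and use $|\psi|\le\gamma\rho(\Rbn)$. Theorem \ref{abstract} on $(0,t)$ and H\"older's inequality give
\[
\|\hat w(t)\|^p\le(1+t)^{p-1}\Big(\|\Req\|_{L^p(I;X)}^p+\|\Rin\|^p+p\|\gamma\|_{C(\overline I)}\|\rho(\Rbn)\|_{L^1(I)}\Big)e^{p\|\Lambda\|_{L^1(I)}}.
\]
This implies that theorem, whose proof has $e^{(p-1)t}$ in place of $(1+t)^{p-1}$. The main benefit of a chart is that it can remove the network from $\gamma$, as in Statement \ref{miurachart}.
\end{remark}

\subsection{Equations of odd order in $L^p$}\label{odd}
With the operators \eqref{AB}, problem \eqref{problem} becomes
\begin{equation}\label{pde}
\partial_tu=Pu+6u\,\partial_xu\ \text{ in }Q,\qquad u|_{t=0}=u_0,\qquad Bu=g(t),
\end{equation}
and $\Rbn=Bu_\theta-g$. We assume that $u$ and $u_\theta$ are real and belong to $C^1(\overline I;L^2(\Omega))\cap C(\overline I;H^n(\Omega))$. The architecture of the network plays no role.

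\begin{theorem}\label{main}
Let $2\le p\le2n$, and let $p\notin(2,3)$ if $n=3$. There are $\varepsilon,C>0$, depending only on $P$, $p$, $T$ and an upper bound for $\|u\|_{L^\infty(Q)}$, with the following property. Let $\delta\ge0$ and $\Gamma\ge2$ satisfy
\begin{equation}\label{freq}
\|\Rbn\|_{L^p(I)}\le\delta,\qquad\|\partial_t\Rbn\|_{L^p(I)}\le\Gamma\delta,
\end{equation}
where the second condition is omitted for $p=2$. If
\[
\mathcal L:=\|\Req\|_{L^2(Q)}+\|\Rin\|_{L^2(\Omega)}+\omega_p(\Gamma)\,\delta\le\varepsilon,
\]
then
\[
\|u_\theta-u\|_{L^q(I;L^p(\Omega))}\le C\mathcal L,\qquad1\le q\le p .
\]
\end{theorem}
\begin{proof}
By H\"older's inequality, it suffices to take $q=p$. For $n=3$ and $p=2$, apply Theorem \ref{abstract} with Statement \ref{miurachart}; there $\mathcal C\le C\mathcal L$ and $\nu>0$.

In the other cases, $\hat u=u_\theta-u$ solves
\[
\partial_t\hat u=P\hat u+\Req+\partial_x(3\hat u^2+6u\hat u),\qquad\hat u|_{t=0}=\Rin,\qquad B\hat u=\Rbn .
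\]
Take the Laplace transform of $1_I\hat u$ and apply Lemma \ref{resolvent}. The term $e^{-\lambda T}R(\lambda)\hat u(T)$ is the transform of a function that vanishes on $I$. Hence, on $Q$,
\begin{equation}\label{rep}
\hat u=F+6\,\mathcal G(u\hat u),\qquad F=y+\mathcal K\Rbn+3\,\mathcal G(\hat u^2),
\end{equation}
where $y$ is the mild solution with data $\Rin$ and $\Req$.

The exponent $r=\min\{p/2,2\}$ is admissible in \eqref{duhamel}. Indeed, for $p\le4$ we have $\frac1r-\frac1p=\frac1p$, which is at most $\alpha$ if $n=3$, $p\ge3$, and less than $\alpha$ if $n\ge5$. For $4\le p\le2n$ we have $\frac1r-\frac1p\le\frac{n-1}{2n}\le\alpha$. Put $E(t)=\|\hat u\|_{L^p(Q_t)}$. Lemma \ref{interior} and Statement \ref{boundary} give
\[
\|F\|_{L^p(Q_t)}\le C(\mathcal L+E(t)^2),\qquad\|\mathcal G(u\hat u)\|_{L^p(Q_t)}\le C\|\hat u\|_{L^2(Q_t)}.
\]
Choose $\lambda_0$ so large that $6\,\mathcal G(u\,\cdot)$ has norm at most $\frac12$ in the weighted space of Lemma \ref{interior}. Then \eqref{rep} gives $\|\hat u\|_{L^2(Q_t)}\le C\|F\|_{L^2(Q_t)}$. Altogether,
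\[
E(t)\le C_2(\mathcal L+E(t)^2),\qquad0\le t\le T .
\]
The function $E$ is continuous and $E(0)=0$. If $4C_2^2\varepsilon<1$, it cannot pass the smaller root of the corresponding quadratic equation. That root is at most $2C_2\mathcal L$.
\end{proof}

\begin{remark}
Let $q=p$, let $\partial_t\Rbn$ stay bounded in $L^p$, and let $\delta=\|\Rbn\|_p\to0$. The boundary contribution to $\mathcal E$ is then of order $\delta^p\log^{p/2-1}(1/\delta)$ for $p\le4$, and of order $\delta^{p-(p-4)/(2n)}$ for $p>4$. The KdV estimate stated in \cite{gz} has $\delta^{p-1}$, with $\partial_x^2u_\theta$ bounded on the boundary instead. Theorem \ref{main} covers all four exponents $p=2,\,3.5,\,4,\,5$ of the KdV experiments there, and its constants involve no derivative of $u$.
\end{remark}

\begin{remark}\label{between}
Let $n=3$ and $2<p<3$. Suppose that \eqref{freq} holds with $L^3$ norms, that $\|\Req\|_2+\|\Rin\|_2\le\delta$, and that $\omega_3(\Gamma)\delta$ is small. H\"older's inequality between the estimates in $L^2$ and $L^3$ gives $\|u_\theta-u\|_{L^p(Q)}\le C\omega_p(\Gamma)\delta$.
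\end{remark}

The quadrature rules of \cite{gz} bound the residuals through training errors $\mathcal E_{T,\bullet}$ on $M_\bullet$ points:
\[
\|\mathcal R_\bullet\|_p^p\le\mathcal S_\bullet:=\mathcal E_{T,\bullet}+\beta^*_\bullet M_\bullet^{-\alpha_\bullet},\qquad\bullet\in\{eq,in,bn\}.
\]
The constants $\beta^*_\bullet$ depend on the smoothness of the residuals. Taking $\delta=\mathcal S_{bn}^{1/p}$ gives the following.

\begin{corollary}
Let $p$ be as in Theorem \ref{main}, $q=p$ and $\mathcal S_{bn}>0$. Then
\[
\mathcal E\le C\Big(\mathcal S_{eq}+\mathcal S_{in}+\mathcal S_{bn}\,\omega_p\big(2+\mathcal S_{bn}^{-1/p}\|\partial_t\Rbn\|_p\big)^p\Big)
\]
whenever the right-hand side is below a threshold independent of the network.
\end{corollary}

\section{PINN's error lower bound}\label{lower}
Oscillating boundary data send wave packets across the interval. For $p>4$ we focus them at one point. For $p\le4$ we make them disjoint on the boundary and heavily overlapping inside. The second mechanism is the one in Fefferman's counterexample for the ball multiplier \cite{fefferman}, and the family of lines is a variant of Keich's \cite{keich}.

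\begin{theorem}\label{sharp}
Consider \eqref{pde} with $u_0=0$, $g=0$ and the solution $u=0$.
\begin{enumerate}
\item For $2\le p<\infty$, there are $c,\Gamma_0>0$ with the following property. For each $\Gamma\ge\Gamma_0$ and all $\delta>0$ small enough in terms of $\Gamma$, some tanh network with one hidden layer satisfies $\|\Req\|_\infty+\|\Rin\|_\infty\le\delta$, conditions \eqref{freq}, and
\[
\|u_\theta-u\|_{L^p(Q)}\ge c\,\omega_p(\Gamma)\,\delta .
\]
For $p\le4$, conditions \eqref{freq} can be imposed with $L^\infty$ norms.
\item For $P=-\partial_x^3$, there is a sequence of such networks with
\[
\|\Req\|_\infty+\|\Rin\|_\infty+\|\Rbn\|_\infty\to0,\qquad\|u_\theta-u\|_{L^p(Q)}\to\infty\ \text{ for every }p>2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
On a compact set, tanh networks with one hidden layer approximate any smooth function uniformly together with any finite number of its derivatives \cite[Theorem 4.1]{pinkus}. So it suffices to construct smooth functions that satisfy the inequalities with a margin.

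Fix $\lambda_0\ge\lambda_*$. For $H\in C_c^\infty(I)$, put $h=e^{\lambda_0t}H$ and
\[
z=\mathcal K(h,0,\dots,0)=e^{\lambda_0t}\,\mathsf K_0(\lambda_0+iD,x)H .
\]
The function $z$ is smooth, vanishes near $t=0$, and satisfies $\partial_tz=Pz$ and $Bz=(h,0,\dots,0)$. The operator $\mathcal K$ is real, so we may construct a complex $H$ and then pass to its real or imaginary part. The equation residual of $\delta z$ is $-6\delta^2z\,\partial_xz$. Hence, after multiplying $H$ by a constant, part 1 reduces to finding $H$ with
\begin{equation}\label{goal}
\|H\|_p\le C,\qquad\|H'\|_p\le C\Gamma,\qquad\|z\|_{L^p(Q)}\ge c\,\omega_p(\Gamma).
\end{equation}
Throughout, $\Gamma$ is large, $N=\Gamma^{1/n}$, $\ell=\xi'(\Gamma)=N/(n\Gamma)$ and $s=1-x$. Hats denote Fourier transforms in $t$.

\emph{The case $p>4$.} Take $\vartheta$ from Lemma \ref{osc}, and let $\hat H_0(\tau)=\vartheta(\tau/\Gamma)e^{i\xi(\tau)/2-i\tau T/2}$. Van der Corput's lemma gives $\|H_0\|_\infty\le C\Gamma N^{-1/2}$, while $\|H_0\|_2\le C\Gamma^{1/2}$. By H\"older's and Bernstein's inequalities,
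\[
\|H_0\|_p+\Gamma^{-1}\|H_0'\|_p\le C\Gamma N^{-1/2}(N/\Gamma)^{1/p}.
\]
By property 4 of Lemma \ref{resolvent}, $|\mathsf K_0(\lambda_0+iD,x)H_0|\ge c\Gamma$ on the rectangle $|x-\frac12|\le c/N$, $|t-\frac T2|\le c/\Gamma$. So its $L^p(Q)$ norm is at least $c\Gamma(N\Gamma)^{-1/p}$. The ratio of the two bounds is $cN^{1/2-2/p}=c\,\omega_p(\Gamma)$. Multiply $H_0$ by a fixed function in $C_c^\infty(I)$ equal to $1$ near $T/2$. By nonstationary phase this changes $H_0$ by $O(\Gamma^{-1})$ in $H^1(\R)$, and so it changes $z$ by $O(\Gamma^{-1})$ uniformly on $Q$. Normalization gives \eqref{goal}.

\emph{The case $2\le p\le4$: the lines.} Let $m=\lfloor\frac14\log_2N\rfloor$, $L=2^m$ and $s_j=\frac12-\frac j{4m}$. For $\epsilon\in\{0,1\}^m$, define
\[
\sigma_\epsilon(s)=\sum_{j=1}^m\epsilon_j2^{-j}(s-s_j).
\]
The slopes $\sigma_\epsilon'$ lie in $[0,1]$, and $\sigma_\epsilon(0)\in[-\frac12,0]$. If two sequences first differ at place $j$, the values at $s=0$ differ by at least
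\begin{equation}\label{sep}
2^{-j}s_j-\sum_{l=j+1}^m2^{-l}s_l\ge2^{-m}s_j\ge\frac1{4L}.
\end{equation}
For $s\in[s_j,s_{j-1}]$, the digits after the $j$-th contribute to $\sigma_\epsilon(s)$ a number in $[0,2^{-j}/m]$. Thus the $1/L$-neighbourhood of $\{\sigma_\epsilon(s)\}_\epsilon$ has length at most $1/m+2^{j+1-m}$. Integration in $s$ shows that
\[
S=\Big\{(t,x)\in Q:\ \tfrac14\le s\le\tfrac12,\ \operatorname{dist}\big(t/\ell-s-\sigma_\epsilon(s),\mathbb Z\big)\le1/L\text{ for some }\epsilon\Big\}
\]
has measure $|S|\le C/m$.

\emph{The wave packets.} Fix nonzero real functions $b\in C_c^\infty(-\frac18,\frac18)$ and $\eta\in C_c^\infty(I)$. Define $\tau_\epsilon\in[\Gamma/4,\Gamma]$ by $\xi'(\tau_\epsilon)=\ell(1+\sigma_\epsilon')$, and put
\[
\Psi_\epsilon(t)=\eta(t)\sum_{j\in\mathbb Z}b\big(L(t/\ell-\sigma_\epsilon(0)-j)\big),\qquad H=\sum_\epsilon\pm\,e^{i\tau_\epsilon t}\Psi_\epsilon(t).
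\]
By \eqref{sep}, the $\Psi_\epsilon$ have disjoint supports. So $|H|\le C$ and $|H'|\le C\Gamma$ for every choice of signs. Also, $\|\Psi_\epsilon\|_2^2\ge c/L$ and $\|\Psi_\epsilon''\|_2\le C(L/\ell)^2$.

For $\frac14\le s\le\frac12$ and all real $\tau$,
\[
\Big|\mathsf K_0(\lambda_0+i\tau,x)-\kappa(x)e^{-is(\xi(\tau_\epsilon)+\xi'(\tau_\epsilon)(\tau-\tau_\epsilon))}\Big|\le C\Big(\frac1N+\frac{N(\tau-\tau_\epsilon)^2}{\Gamma^2}\Big).
\]
For $|\tau-\tau_\epsilon|\le\Gamma/8$ this follows from property 4 of Lemma \ref{resolvent} and Taylor's formula. For other $\tau$ it holds because the left-hand side is bounded. By Plancherel's theorem, on the strip $\frac14\le s\le\frac12$ the function $e^{-\lambda_0t}z$ differs from
\[
z_0=\kappa(x)\sum_\epsilon\pm\,e^{i\tau_\epsilon t-is\xi(\tau_\epsilon)}\Psi_\epsilon\big(t-s\xi'(\tau_\epsilon)\big)
\]
by at most $CL^3/N\le CN^{-1/4}$ in $L^2$. On this strip, $z_0$ is supported in $S$. The average of $\|z_0\|_{L^2(S)}^2$ over all signs is at least $c\sum_\epsilon\|\Psi_\epsilon\|_2^2\ge c$. So $\|z\|_{L^2(S)}\ge c$ for some signs, and the same holds for the real or the imaginary part of $z$. H\"older's inequality gives
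\begin{equation}\label{kakeya}
\|z\|_{L^p(Q)}\ge c|S|^{\frac1p-\frac12}\ge c\,m^{\frac12-\frac1p}\qquad\text{for every }p\ge2 .
\end{equation}
Since $m\ge c\log\Gamma$, part 1 is proved.

\emph{Part 2.} Let $P=-\partial_x^3$, and keep the real function $z$ of \eqref{kakeya}. Define $W$ in the same way as $z$, with $-\lambda^{-1}\partial_x^2\mathsf K_0$ in place of $\mathsf K_0$. Then $W$ is real and smooth, vanishes near $t=0$, and satisfies $\partial_xW=z$ and $\partial_tW+\partial_x^3W=0$. For $j=0,1,2$, property 1 of Lemma \ref{resolvent} bounds the multiplier defining $\partial_x^jW$ by
\[
C|\lambda_0+i\tau|^{(j-1)/3}\le CN^{j-1}\big(1+N(\tau-\tau_\epsilon)^2/\Gamma^2\big).
\]
Expanding the periodic factor of $\Psi_\epsilon$ in a Fourier series gives $\|\hat\Psi_\epsilon\|_1\le C$ and $\|\tau^2\hat\Psi_\epsilon\|_1\le C(L/\ell)^2$. Summing over $\epsilon$, we get $|\partial_x^jW|\le CLN^{j-1}$ on $Q$.

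Put $\delta=1/\log m$, $V=\delta W$ and $\tilde u=\partial_xV+V^2$. By Miura's identity, the residuals of $\tilde u$ are
\[
\Req=-6(\partial_x+2V)(V^2\partial_xV)=O(L^3/N),\qquad\Rin=0,\qquad\Rbn=O(\delta+L^2/N).
\]
They tend to zero uniformly as $\Gamma\to\infty$. By \eqref{kakeya}, $\|\tilde u\|_{L^p(Q)}\ge c\,m^{1/2-1/p}/\log m-o(1)$, which tends to infinity for every $p>2$.
\end{proof}

\section{Conclusion}
Submonotonicity in a chart extends the main theorem of \cite{gz}. For equations of odd order, we found the optimal dependence of the $L^p$ error on the boundary residual: the extra factor is absent for $p=2$, logarithmic for $2<p\le4$, and a power for $4<p\le2n$. For KdV, no loss built from Lebesgue norms of the three residuals controls the $L^p$ error when $p>2$.

Theorem \ref{main} requires small residuals. We have not treated $q>p$ or $p>2n$, and for $n=3$, $2<p<3$ we need the boundary residual in $L^3$. The estimates do not address whether training reaches small residuals.

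\end{document}
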